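\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of Gower's Theorem\\ Behind the Kernel Trick of $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper simplifies the proof of Gower's characterization of Euclidean
distance matrices, in the four-part form given by K{\l}opotek
\cite[Theorem 3]{Klopotek}. All four parts are read off one quadratic form,
for every admissible centring vector at once. The only auxiliary fact,
the factorization of a positive semidefinite matrix, is proved by completing
a square. The ingredients are classical, and the simplification lies in the
steps that are removed. The same quadratic form also yields the additive
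constant that makes a dissimilarity Euclidean and shows that adding it
preserves the optimal clusterings.
\end{abstract}

\section{The Problem}

Kernel-$k$-means treats a matrix as the table of dot products of points in a
Euclidean space, without ever computing these points. Often the data supply
only a \emph{dissimilarity matrix} $D=(d_{ij})$, by which we mean a symmetric
$m\times m$ matrix with non-negative entries and zero diagonal. Gower
\cite{Gower82} converts it into a candidate kernel matrix
\begin{equation}\label{eq:F}
F=(\Id-\one\vv s^T)\left(-\tfrac12D_{sq}\right)(\Id-\vv s\one^T),
\qquad \vv s^T\one=1 .
\end{equation}
Here $D_{sq}=(d_{ij}^2)$, $\one$ is the vector of ones, and the entries of
$\vv s\in\mathbb R^m$ may have any sign. We call $D$ \emph{Euclidean} if
$d_{ij}=\|\vv x_i-\vv x_j\|$ for some points $\vv x_1,\dots,\vv x_m$ of some
$\mathbb R^n$.

Anyone who clusters with $F$ relies on the answers to four questions:
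\begin{itemize}
\item[(1)] does a Euclidean $D$ always give a positive semidefinite $F$?
\item[(2)] does a positive semidefinite $F$, for a single $\vv s$, certify
that $D$ is Euclidean?
\item[(3)] can $D$ be read back from $F$?
\item[(4)] does a factorization of $F$ give points at the prescribed distances?
\end{itemize}
The main theorem of \cite{Klopotek} answers all of them positively, with a
proof of several pages. We prove it in a few lines in
Section~\ref{sec:proof}. The point is to begin with question (3). Its answer
is a single substitution, valid whether or not $D$ is Euclidean, and it makes
a separate argument for (2) unnecessary.

Section~\ref{sec:background} credits the ideas we use.
Section~\ref{sec:kmeans} recalls the kernel trick and proves the one auxiliary
fact. Section~\ref{sec:gower} compares our route with earlier proofs.
Section~\ref{sec:example} contains an example, and Section~\ref{sec:noneucl}
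treats dissimilarities that are not Euclidean.

\section{The Background}\label{sec:background}

The characterization of Euclidean distances by positive semidefiniteness is
due to Schoenberg \cite{Sch35} and to Young and Householder \cite{YH}. They
place the origin at a data point, which corresponds to taking a standard basis
vector as $\vv s$. Schoenberg \cite{Sch38} also states the criterion in terms
of the quadratic form
\begin{equation}\label{eq:q}
q(\vv v)=-\tfrac12\sum_{i,j}v_iv_jd_{ij}^2
\end{equation}
on \emph{zero-sum} vectors, that is, those with $\one^T\vv v=0$. We do not
invoke his criterion, but this form and the expansion \eqref{eq:square} below
belong to that classical work.

The substitution \eqref{eq:key}, which connects $F$ with $q$, is used by
Sch\"olkopf \cite{Scholkopf} and, in a more general setting, by Goel and
Kurata \cite[Corollary 1]{GK}. Evaluating $q$ at a difference of two basis
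vectors is part of the standard construction of a Hilbert space from a kernel
of negative type \cite[Appendix C.2]{BHV}. These are the arguments closest to
ours.

Completing squares is Lagrange's method; its matrix form is Wedderburn's rank
reduction, see \cite{CFG}. Sippl and Scheraga \cite{SS} already computed
embeddings by elimination instead of eigenvectors. The description of
$k$-means through $q$ appears in Szalkai \cite{Szalkai}.

\section{Kernel-$k$-means}\label{sec:kmeans}

Let $\vv e_1,\dots,\vv e_m$ be the standard basis of $\mathbb R^m$. For a
non-empty cluster $C\subseteq\{1,\dots,m\}$ put
$\vv c_C=|C|^{-1}\sum_{h\in C}\vv e_h$. Given a kernel matrix $K$,
kernel-$k$-means seeks a partition $\mathcal C$ into $k$ non-empty clusters
with the least cost
\begin{equation}\label{eq:cost}
J_K(\mathcal C)=\sum_{C\in\mathcal C}\sum_{i\in C}
(\vv e_i-\vv c_C)^TK(\vv e_i-\vv c_C).
\end{equation}
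If $K=YY^T$ with $Y$ real, each summand is the squared distance from the
$i$-th row of $Y$ to the mean of its cluster, so \eqref{eq:cost} is the
ordinary $k$-means cost. The following textbook fact provides such a $Y$. We
include its proof so that the main argument depends on no cited result.

\begin{theorem}\label{th:factor}
A real symmetric positive semidefinite matrix $K$ equals $YY^T$ for some real
matrix $Y$.
\end{theorem}

\begin{proof}
If $K=0$, take $Y=0$. Otherwise the quadratic form of $K$ is not identically
zero, so there is $\vv a$ with $\vv a^TK\vv a=1$. Put $\vv y=K\vv a$. For any
$\vv u$ and $t=\vv y^T\vv u$,
\[
\vv u^T(K-\vv y\vv y^T)\vv u=\vv u^TK\vv u-t^2
=(\vv u-t\vv a)^TK(\vv u-t\vv a)\ge0 .
\]
The matrix $K-\vv y\vv y^T$ annihilates $\ker K$ and also
$\vv a\notin\ker K$, so it has smaller rank than $K$. By induction on the rank
it equals $ZZ^T$. Append the column $\vv y$ to $Z$.
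\end{proof}

\section{Gower's formulation and its earlier proofs}\label{sec:gower}

Gower's theorem says that $D$ is Euclidean exactly when the matrix
\eqref{eq:F} is positive semidefinite. The version in \cite{Gower82} carries
the side condition $D_{sq}\vv s\ne\vv 0$, which is dropped in
\cite{Gower85,GL}. We know of four routes to it.

\begin{itemize}
\item K{\l}opotek \cite{Klopotek} compares three families of matrices attached
to $D$. He moves between centring vectors by the identity
$(\Id-\one\vv t^T)(\Id-\one\vv s^T)=\Id-\one\vv t^T$. For sufficiency he forms
a second distance matrix from a factor of $F$, and proves that the transform is
injective in order to identify this matrix with $D$.

\item The textbook proof in multidimensional scaling
\cite[Section 14.2]{MKB} takes $\vv s=\one/m$. It expands the entries of $F$
in row, column and overall means, uses this expansion in each direction, and
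diagonalizes $F$. A general $\vv s$ requires weighted means or the identity
above.

\item Critchley \cite{Critchley} and Johnson and Tarazaga \cite{JT} introduce
two linear maps between spaces of symmetric matrices and show that they are
mutually inverse. The maps then exchange the two cones in question.

\item One can reduce to Schoenberg's criterion, as in
\cite{Gower85,Scholkopf}. The embedding is then built from the matrix
belonging to a distinguished base point, or from a quotient of the space of
zero-sum vectors \cite{BHV}. Questions (3) and (4), which concern $F$ itself,
remain to be answered afterwards.
\end{itemize}

The proof below never multiplies out \eqref{eq:F}. It needs no change of
centring vector, no pair of inverse maps, no base point or quotient space, and
no eigenvalues. It is what remains of the last route once one notices that the
answer to (3) makes the sufficiency half of Schoenberg's criterion redundant.

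\section{Short proof of Gower's result}\label{sec:proof}

The following is \cite[Theorem 3]{Klopotek}, with its points in the same
order. Point 3 is stated there only for Euclidean $D$.\footnote{Non-negativity
of the entries is tacit in point 2 of \cite[Theorem 3]{Klopotek}. It is
needed, because $F$ does not depend on their signs. For entries of arbitrary
sign the same proof gives points at distances $|d_{ij}|$.}

\begin{theorem}\label{th:main}
Let $D$ be a dissimilarity matrix, let $\vv s$ be any real vector with
$\vv s^T\one=1$, and let $F=(f_{ij})$ be given by \eqref{eq:F}.
\begin{enumerate}
\item If $D$ is Euclidean, then $F$ is positive semidefinite.
\item If $F$ is positive semidefinite, then $D$ is Euclidean.
\item In every case, $f_{ii}+f_{jj}-2f_{ij}=d_{ij}^2$ for all $i,j$.
\item If $D$ is Euclidean, then $F=YY^T$ for a real matrix $Y$, and the rows
$\vv y_i^T$ of any such $Y$ satisfy $\|\vv y_i-\vv y_j\|=d_{ij}$.
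\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $F$ is symmetric, and its definition says that for every $\vv u$
\begin{equation}\label{eq:key}
\vv u^TF\vv u=-\tfrac12\sum_{i,j}v_iv_jd_{ij}^2,
\qquad\text{where }\vv v=\vv u-(\one^T\vv u)\,\vv s .
\end{equation}

For $\vv u=\vv e_i-\vv e_j$ we have $\vv v=\vv u$, so \eqref{eq:key} reads
$f_{ii}+f_{jj}-2f_{ij}=d_{ij}^2$. This is point 3. If $F$ is positive
semidefinite, then $F=YY^T$ by Theorem~\ref{th:factor}, and for any such $Y$
the same equation reads $\|\vv y_i-\vv y_j\|^2=d_{ij}^2$. This proves point 2
and reduces point 4 to point 1.

Finally, let $d_{ij}=\|\vv x_i-\vv x_j\|$. For every $\vv u$ the entries of
$\vv v$ sum to zero, since $\one^T\vv s=1$. Hence the terms $\|\vv x_i\|^2$
and $\|\vv x_j\|^2$ contribute nothing in
\begin{equation}\label{eq:square}
\vv u^TF\vv u
=-\tfrac12\sum_{i,j}v_iv_j
\left(\|\vv x_i\|^2+\|\vv x_j\|^2-2\vv x_i^T\vv x_j\right)
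=\Big\|\sum_iv_i\vv x_i\Big\|^2\ge0 .
\end{equation}
This is point 1.
\end{proof}

We add three remarks, none of which is needed for the proof.

First, Gower's side condition was not used, and it holds automatically for
every Euclidean $D\neq0$. Indeed, $D_{sq}\vv s=\vv 0$ would give
$F=-\frac12D_{sq}$ and so $\one^TF\one<0$, contrary to point 1.

Second, \eqref{eq:key} gives $\vv v^TF\vv v=q(\vv v)$ for every zero-sum
$\vv v$. The vectors $\vv e_i-\vv c_C$ have zero sum, so neither the cost
$J_F$ nor any point-to-centre distance used by kernel-$k$-means depends on
$\vv s$.

Third, every proof of Theorem~\ref{th:main} also establishes our one auxiliary
fact. Given a positive semidefinite $K$ of order $m-1$, border it with a zero
last row and column, put $d_{ij}^2=k_{ii}+k_{jj}-2k_{ij}\ge0$, and take
$\vv s=\vv e_m$. Then $f_{ij}=\frac12(d_{im}^2+d_{jm}^2-d_{ij}^2)=k_{ij}$, so
points 2 and 4 factor $K$.

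\section{A numerical example}\label{sec:example}

Take $m=4$ and $d_{ij}=\sqrt{|i-j|}$. For $\vv s=\vv e_1$ we compute $F$ and
follow the proof of Theorem~\ref{th:factor} with
$\vv a=\vv e_2,\vv e_3,\vv e_4$ in turn. Listing the three vectors $\vv y$ as
columns, we get
\[
F=\begin{pmatrix}0&0&0&0\\0&1&1&1\\0&1&2&2\\0&1&2&3\end{pmatrix},
\qquad
Y=\begin{pmatrix}0&0&0\\1&0&0\\1&1&0\\1&1&1\end{pmatrix}.
\]
Diagonalizing $F$ instead would require the roots of
$\lambda^3-6\lambda^2+5\lambda-1$, which is irreducible over the rationals.

For $\vv s'=(1,-1,1,0)^T$, which has a negative entry, the choices
$\vv a=\vv e_1,\vv e_2,\vv e_4$ give
\[
F'=\begin{pmatrix}1&1&0&0\\1&2&1&1\\0&1&1&1\\0&1&1&2\end{pmatrix},
\qquad
Y'=\begin{pmatrix}1&0&0\\1&1&0\\0&1&0\\0&1&1\end{pmatrix}.
\]
In both $Y$ and $Y'$, rows $i$ and $j$ are vertices of the unit cube that
differ in exactly $|i-j|$ coordinates. So both reproduce $D$.

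\section{$k$-means under non-Euclidean kernels}\label{sec:noneucl}

The second subject of \cite{Klopotek}, continued in \cite{KKW}, is the repair
of a non-Euclidean $D$ by an additive constant. For $\sigma\ge0$ let
$D^\sigma$ have zero diagonal and off-diagonal entries
$\sqrt{d_{ij}^2+2\sigma}$. Write $F^\sigma$ and $q^\sigma$ for the matrix
\eqref{eq:F} and the form \eqref{eq:q} belonging to $D^\sigma$. Since
$D^\sigma_{sq}=D_{sq}+2\sigma(\one\one^T-\Id)$, we have
\begin{equation}\label{eq:shift}
q^\sigma(\vv v)=q(\vv v)+\sigma\|\vv v\|^2
\qquad\text{whenever }\one^T\vv v=0 .
\end{equation}
This identity yields Theorems 5 and 6 of \cite{Klopotek}, with no discussion
of multiple eigenvalues. The constant in the first of them goes back to
Lingoes \cite{Lingoes}, and the invariance in the second is found in Roth et
al.\ \cite{Roth}.

\begin{theorem}\label{th:shift}
Let $\lambda_m$ be the smallest eigenvalue of $F$ for $\vv s=\one/m$. Then
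$\lambda_m\le0$, and for $\sigma\ge0$ the matrix $D^\sigma$ is Euclidean if
and only if $\sigma\ge-\lambda_m$.
\end{theorem}

\begin{proof}
For this $\vv s$ we have $F\one=\vv 0$, so $\lambda_m\le0$. By
Theorem~\ref{th:main} and \eqref{eq:key}, $D^\sigma$ is Euclidean exactly when
$q^\sigma\ge0$ on zero-sum vectors. Every vector can be written as
$\vv u=\vv v+t\one$ with $\one^T\vv v=0$, and then \eqref{eq:shift} gives
\[
\vv u^T(F+\sigma\Id)\vv u=q^\sigma(\vv v)+\sigma mt^2 .
\]
As $\sigma\ge0$, the condition on $q^\sigma$ therefore holds exactly when
$F+\sigma\Id$ is positive semidefinite, that is, when $\sigma\ge-\lambda_m$.
\end{proof}

\begin{theorem}\label{th:cost}
For every partition $\mathcal C$ into $k$ non-empty clusters,
\[
J_{F^\sigma}(\mathcal C)=J_F(\mathcal C)+\sigma(m-k).
\]
In particular, $F$ and $F^\sigma$ have the same optimal partitions into $k$
clusters.
\end{theorem}

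\begin{proof}
For $i\in C$ the vector $\vv e_i-\vv c_C$ has zero sum and squared length
$1-1/|C|$. By \eqref{eq:key} and \eqref{eq:shift}, the contribution of $C$ to
\eqref{eq:cost} grows by $\sigma(|C|-1)$. Sum over the clusters.
\end{proof}

This concerns the costs of partitions, not the iterations of the algorithm.
For $i\notin C$ the squared length of $\vv e_i-\vv c_C$ is $1+1/|C|$, so the
shift favours the current cluster of a point in a nearest-centre step.

\section{Concluding remarks}

We have proved all four parts of the theorem, for every $\vv s$ with
$\vv s^T\one=1$, by using \eqref{eq:key} twice and completing a square. The
saving over \cite{Klopotek} is several pages. Over the other proofs in
Section~\ref{sec:gower}, which are already short, it is modest and consists of
the omitted steps listed there. We claim no new theorem or identity, only a
more economical arrangement of classical ones. What is left is one
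substitution, one expansion of a squared norm, and a factorization that the
theorem itself implies.

\end{document}
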